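\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\norm}[1]{\|#1\|}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf A Converse to LEQG Control\\ for Law-Invariant Convex Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a risk-aware Linear Quadratic Regulator (LQR) has an affine optimal controller. The exponential criterion (LEQG) has one under Gaussian noise. The predictive variance has one under any noise with four moments, but it is not monotone in the cost. Fix any law-invariant convex risk measure other than the expectation (in particular, a monotone one), and any single noise source with finite variance. We prove two converse theorems. First, let the measure enter through a constraint on the stage risks. If the risks are finite and affine controllers are optimal for all systems driven by small linear combinations of independent copies of the source, then the source is Gaussian. If the measure is also continuous from above, it is a mixture of exponential criteria on these stage penalties. Second, let the measure be applied to the total cost, and let it be finite on small quadratic costs. If affine controllers are optimal for all well-posed problems driven by the source together with Gaussian noise, then the source is again Gaussian, and each problem is solved by an LEQG controller. Neither theorem assumes additivity, time consistency, or a density for the source.
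\end{abstract}

\section{Introduction}
Much of the appeal of the LQR is that its optimal controller is affine, whatever the distribution of the noise. A designer who cares about rare and costly events would like to keep this structure while replacing the expectation by a measure of risk. The need is greatest when the noise is skewed or heavy-tailed, and this is where such results have been hardest to find.

A scalar example shows the difficulty. Suppose that the controller places the predicted state at $y$ and then pays $X=(y+w)^2$. Affine feedback arises when the risk of $X$ is quadratic in $y$. Consider the exponential, or entropic, criterion
\[
\Ent_\theta(X)\triangleq\theta^{-1}\log\E e^{\theta X},\qquad \Ent_0\triangleq\E .
\]
For standard Gaussian $w$ and $\theta<1/2$, it equals $y^2/(1-2\theta)$ plus a constant. This fact underlies Linear Exponential Quadratic Gaussian (LEQG) control \cite{jacobson,whittle}. If instead $w=\pm1$ with equal probabilities, then
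\[
\Ent_\theta(X)=y^2+1+\theta^{-1}\log\cosh(2\theta y),\qquad
\mathrm{CVaR}_{1/2}(X)=(|y|+1)^2,\qquad \mathrm{Var}(X)=4y^2,
\]
where CVaR is the Conditional Value-at-Risk. Only the variance is quadratic. Tsiamis, Kalogerias, Chamon, Ribeiro and Pappas \cite{source} built on this a closed-form theory for all noise with four moments. However, a mean--variance criterion is not monotone: it can prefer a cost that is larger in every outcome. One may hope that a monotone risk measure, perhaps tailored to the noise at hand, would do equally well.

We show that no law-invariant convex risk measure does. Our contributions, which apply to every such measure $\rho\ne\E$, are the following.

\smallskip\noindent\textbf{--Gaussian Noise Is Necessary.}
Replace the predictive variance in \cite{source} by $\rho$, and fix one noise source with finite variance. If the risks are finite and the optimal controller is affine for all systems, of any dimension, driven by small linear combinations of copies of this source, then the source is Gaussian (Theorem~\ref{T1}).

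\smallskip\noindent\textbf{--Classification of the Risk Constraints.}
For Gaussian noise and $\rho$ continuous from above, this property holds if and only if $\rho$ is a mixture of entropic criteria on the relevant stage penalties (Theorem~\ref{T2}). The property then fails beyond a finite noise level, as it does for LEQG (Corollary~\ref{C1}).

\smallskip\noindent\textbf{--Converse for the Total Cost.}
We also treat $\rho$ applied to the total cost, for $\rho$ finite on small quadratic costs. Here the controller may be tuned to the initial state, and the Bellman principle need not hold. If affine controllers are optimal for all well-posed problems driven by the source and by Gaussian noise, then the source is Gaussian and every such problem is solved by an LEQG controller (Theorem~\ref{T3}).

\smallskip\noindent\textbf{\textit{Related Work:}}
The predictive variance approach has been extended to output feedback \cite{journal} and to temporally coupled penalties \cite{wei}. For coherent risk measures, recent work develops bounds and approximations, both for the total cost \cite{chapman} and for nested criteria \cite{sopasakis}. The latter shows, for symmetric noise with a density, that the value function is a Riccati quadratic plus a Lipschitz residual. Linear controllers are optimal under a relative entropy constraint \cite{pjd} and for other ambiguity sets \cite{taskesen}. These are sufficient conditions. We do not know of an earlier necessary condition in which both the risk measure and the noise law are left free.

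Entropic criteria have been characterized by time consistency \cite{kupper}, and their mixtures by additivity over independent risks \cite{goovaerts,mu}. We assume neither property, and those results do not restrict the noise. In estimation, linearity of the optimal rule for certain fixed losses characterizes Gaussian priors \cite{barnes}. Our Lemma~\ref{tilt} combines two classical ideas. Exchangeable laws for which the sum is sufficient are, under regularity conditions, mixtures of exponential tilts \cite{diaconis}, and completely passive states are Gibbs states \cite{lenard,pusz}. Fact (F3) below is a form of the collapse to the mean \cite{bellini}.

\smallskip\noindent\textbf{\textit{Notation:}}
A prime denotes transposition and a dot denotes a scalar derivative. Norms are Euclidean or spectral. The letters $Z,Z_t,\tilde Z_t$ denote independent standard Gaussian scalars. A \emph{density} is a random variable $\zeta\ge0$ with $\E\zeta=1$. A \emph{quadratic} is a polynomial of degree at most two. We write $D\rho(X;V)$ for the one-sided derivative of $\rho$ at $X$ in direction $V$, and $K$ for constants that may change.

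\section{Risk-Aware LQR Formulation}
On an atomless probability space, consider the system and cost
\[
x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad
C(u)\triangleq\sum_{t=0}^{N}x_t'Qx_t+\sum_{t=0}^{N-1}u_t'Ru_t ,
\]
where $Q\succeq0$, $R\succ0$, $N\ge1$, and $x_0$ is deterministic. The $w_t$ are independent copies of a centered vector $w$ with covariance $W$. We call these data an \emph{instance}. A policy consists of inputs $u_t\in\LL_2(\F_t)$, where $\F_t=\sigma(w_1,\dots,w_t)$. It is \emph{affine} if every $u_t$ is an affine function of $w_1,\dots,w_t$, or equivalently of $x_0,\dots,x_t$. Its coefficients may depend on the whole instance.

\begin{assumption}[\textbf{Noise Source}]
The source $\xi$ is a centered random vector with $0<\E\norm{\xi}^2<\infty$.
\end{assumption}
\noindent Let $\W(\xi)$ be the class of finite sums $\sum_jG_j\xi_j$, where the $\xi_j$ are independent copies of $\xi$ and the $G_j$ are matrices with any common number of rows. Let $\W^+(\xi)$ be obtained by adding an independent centered Gaussian vector, possibly degenerate.

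\begin{assumption}[\textbf{Risk Measure}]
The map $\rho:\LL_1\to(-\infty,\infty]$ is convex, lower semicontinuous and nondecreasing, and $\rho(X)$ depends only on the law of $X$. Moreover, $\rho(0)=0$, $\rho(X+c)=\rho(X)+c$ for constants $c$, and $\rho\ne\E$.
\end{assumption}
\noindent Both assumptions hold throughout. We say that $\rho$ is \emph{continuous from above} if $\rho(X_k)\to\rho(X)$ whenever $X_k\downarrow X$ in $\LL_1$ and $\rho(X_1)<\infty$. This is assumed only where stated. We use three standard facts; see \cite[Ch.~4]{fs} and \cite{filipovic} for (F1) and the representation in (F2).
\begin{itemize}
\item[(F1)] $\rho(\E(X|\mathcal G))\le\rho(X)$ for every $\sigma$-algebra $\mathcal G$. In particular, $\rho\ge\E$.
\item[(F2)] $\rho(X)=\sup_\zeta\{\E\zeta X-\alpha(\zeta)\}$ over bounded densities, where the convex conjugate $\alpha$ is law invariant. It suffices to take $\zeta=g(X)$ with $g$ nondecreasing. Indeed, rearrange $\zeta$ to be comonotone with $X$ and condition on $X$, which does not increase $\alpha$ by (F1).
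\item[(F3)] If $X$ is centered and nonconstant, then $\rho(tX)\to\infty$ as $t\to\infty$. Indeed, since $\rho\ne\E$, some nonconstant $\zeta$ has $\alpha(\zeta)<\infty$, and its rearrangement comonotone with $X$ has $\E\zeta X>0$.
\end{itemize}

We study two problems. The first is the risk-constrained LQR of \cite{source}, with $\rho$ in place of the variance:
\begin{equation}\label{P1}
\min_u\ \E C(u)\quad\text{s.t.}\quad \sum_{t=0}^{N-1}\E f(Ax_t+Bu_t)\le\epsilon,
\qquad f(y)\triangleq\rho\big((y+w)'Q(y+w)\big).
\end{equation}
Here $f(Ax_t+Bu_t)$ is the risk of $x_{t+1}'Qx_{t+1}$ given $\F_t$. For $\delta\in(0,\infty)$, we call $\rho$ \emph{$\delta$-solvable for $\xi$} if, in every instance with $w\in\W(\xi)$ and $\norm{Q^{1/2}WQ^{1/2}}<\delta$, the function $f$ is finite and \eqref{P1} has an affine optimal policy whenever it is feasible. The level $\delta$ leaves room for breakdown under large noise.

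The second problem is
\begin{equation}\label{P2}
\min_u\ \rho(C(u)).
\end{equation}
We call an instance \emph{well posed} if $\rho(\tau C(u^\circ))<\infty$ for some affine policy $u^\circ$ and some $\tau>1$. Under Gaussian noise, an \emph{LEQG controller} is a minimizer of $\Ent_\theta(C(u))$, with finite value, for some $\theta\in[0,\infty)$.

\section{Affine Optimality Under Risk Constraints}
The analysis of \eqref{P1} has three steps. We first reduce solvability to a property of $f$ (Proposition~\ref{quad}). We then show that, in systems with many noise channels, the densities in (F2) approach mixtures of exponential tilts (Lemma~\ref{tilt}). This limit identifies the noise (Theorem~\ref{T1}) and the risk measure (Theorem~\ref{T2}).

\begin{proposition}[\textbf{Quadratic Reformulation}]\label{quad}
The measure $\rho$ is $\delta$-solvable for $\xi$ if and only if $y\mapsto\rho(\norm{y+w}^2)$ is a quadratic for every $w\in\W(\xi)$ with $\norm{W}<\delta$.
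\end{proposition}
\noindent The proof is given in the Appendix.

\subsection{Exponential Tilts in Large Systems}
The supremum in (F2) need not be attained, so we use approximate maximizers. Suppose that $\rho(X)$ and $D\rho(X;V_i)$ are finite for finitely many directions $V_i$. Then, for every $\eta>0$, there is a bounded density $\zeta=g(X)$, with $g$ nondecreasing, such that
\begin{equation}\label{approx}
\E\zeta V_i\le D\rho(X;V_i)+\eta\quad\text{for all }i.
\end{equation}
To see this, choose a step $t>0$ at which all difference quotients are within $\eta/2$ of their limits, and take $\zeta$ within $t\eta/2$ of the supremum for $\rho(X)$.

\begin{lemma}[\textbf{Limit of Monotone Densities}]\label{tilt}
Let $\xi$ be scalar, with independent copies $\xi_{ij}$, $i,j\ge1$. Let $q_j$ be continuous functions such that each $q_j(\xi)$ is unbounded above. For each $n$, let $n_j=n_j(n)$ be nonnegative integers, finitely many nonzero, with $n_j\to\infty$ for every $j$. Put
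\[
X_n\triangleq\sum_j\sum_{i\le n_j}q_j(\xi_{ij}).
\]
Let $\zeta_n=g_n(X_n)$ be bounded densities with $g_n$ nondecreasing and $\limsup_n\E\zeta_n\xi_{1j}^2<\infty$ for every $j$. Then there are a probability measure $m$ on $[0,\infty)$ and a subsequence such that, for every $j$, we have $\E e^{\theta q_j(\xi)}<\infty$ for $m$-almost all $\theta$, and
\[
\E\zeta_n\xi_{1j}\to\int\beta_j\,dm,\qquad \int\beta_j^2\,dm<\infty,\qquad
\beta_j(\theta)\triangleq\frac{\E\,\xi e^{\theta q_j(\xi)}}{\E e^{\theta q_j(\xi)}} .
\]
\end{lemma}
\begin{proof}
\textit{Step a). A closed class of laws.} For a finite nonempty index set $I$, let $S_I=\sum_{(i,j)\in I}q_j(\xi_{ij})$. Let $\mathcal M_I$ be the set of laws on $\R^I$ that have a density $h(S_I)$, with $h$ nondecreasing, relative to the original product law. Such an $h$ obeys $h(s)\le1/\PP(S_I\ge s)<\infty$. Helly's selection theorem and bounded convergence against compactly supported test functions therefore show that $\mathcal M_I$ is weakly closed. Also, if $I$ and $J$ are disjoint and a law belongs to $\mathcal M_{I\cup J}$, then its marginal on $I$ belongs to $\mathcal M_I$. So does almost every conditional law given the coordinates in $J$.

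\textit{Step b). Passing to the limit.} The laws of the array under $\zeta_n\PP$ are tight, by the moment bound and the symmetry within each column. Let $\pi$ be a subsequential limit. Its finite marginals lie in the sets $\mathcal M_I$, and its rows $(\xi_{ij})_{j\ge1}$ are exchangeable. By de Finetti's theorem, the rows are i.i.d.\ given a random law $\nu$. Write $\nu_l$ for the marginal of $\nu$ on the first $l$ coordinates.

Let $I=\{1,\dots,k\}\times\{1,\dots,l\}$. Given all rows after the $k$th, the coordinates in $I$ have law $\nu_l^{\otimes k}$. By martingale convergence, this is almost surely a weak limit of conditional laws given finitely many coordinates. Hence, almost surely, $\nu_l^{\otimes k}\in\mathcal M_I$ for all $k$ and $l$.

\textit{Step c). The law $\nu$ is a tilt.} Fix such a $\nu$ and an $l$. Let $Y_i=\sum_{j\le l}q_j(\xi_{ij})$. Under the original law,
\[
h_1(Y_1)\cdots h_1(Y_k)=h_k(Y_1+\dots+Y_k)\quad\text{a.s.},
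\]
with every $h_k$ nondecreasing. If $h_1(Y_1)$ vanished with positive probability, then $h_2$ would vanish at arbitrarily large arguments, and hence everywhere. So $h_1(Y_1)>0$ almost surely.

Let $\Gamma\subset\R^2$ be the support of $(Y_1,\log h_1(Y_1))$. Any sum of $k$ points of $\Gamma$ lies in the closure of the graph of $\log h_k$. The additive group generated by $\Gamma-\Gamma$ therefore misses the quadrant $(0,\infty)\times(-\infty,0)$. Two linearly independent vectors would generate a lattice that meets this quadrant. Thus $\Gamma$ lies on a line, which is not vertical and has slope $\theta\ge0$. Consequently, $\nu_l$ has density proportional to $e^{\theta Y_1}$. The first marginal determines $\theta$, so $\theta$ does not depend on $l$.

Let $m$ be the law of $\theta$. The second moment bound gives convergence of the means. By Fatou's lemma and Jensen's inequality, it also gives $\int\beta_j^2dm\le\E_\pi\xi_{1j}^2<\infty$.
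\end{proof}

\subsection{Identification of the Noise}
\begin{theorem}[\textbf{Necessity of Gaussian Noise}]\label{T1}
If $\rho$ is $\delta$-solvable for $\xi$, for some $\delta>0$, then $\xi$ is Gaussian.
\end{theorem}
\begin{proof}
Solvability passes to every nonzero scalar projection of $\xi$, so we may assume that $\xi$ is scalar with unit variance. Let $\bxi=(\xi_1,\dots,\xi_d)$ consist of independent copies, and define
\begin{equation}\label{F}
F_d(M,a)\triangleq\rho(\bxi'M\bxi+a'\bxi).
\end{equation}
For $0\prec M\prec\delta I$, Proposition~\ref{quad} with $w=M^{1/2}\bxi$ and $a=2M^{1/2}y$ shows that $F_d(M,\cdot)$ is a quadratic. By monotonicity, the convex function $F_d$ is finite, and hence continuous, on the open set $M\prec\delta I$. Pointwise limits of quadratics are quadratics, so $F_d(0,\cdot)$ is one too.

\textit{Step a). Linear forms.} The quadratic $F_d(0,\cdot)$ is symmetric and nonnegative, and vanishes at zero. Hence
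\begin{equation}\label{lin}
\rho(a'\bxi)=b\norm{a}^2+c\Big(\sum_ia_i\Big)^2 .
\end{equation}
Restriction to two coordinates shows that $b$ and $c$ do not depend on $d\ge2$. Applying (F3) to $\xi_1-\xi_2$ gives $b>0$. Taking $a=(1,\dots,1)$ and $d\to\infty$ gives $c\ge0$. Thus $\rho(t\xi)\ge bt^2$ for all real $t$. By monotonicity, $\xi$ is unbounded in both directions.

\textit{Step b). A bound uniform in the dimension.} The function $a\mapsto D\rho(a'\bxi;\norm{\bxi}^2)$ is finite and is a pointwise limit of symmetric quadratics. On the hyperplane $\sum_ia_i=0$, it therefore equals $c_d+e_d\norm{a}^2$ for some constants $c_d,e_d$. By subadditivity of directional derivatives, $c_d\le d\,D\rho(0;\xi^2)$. With $\lambda=\delta/4$, convexity and $F_d(0,a)\ge0$ give
\[
\lambda D\rho(a'\bxi;\norm{\bxi}^2)\le F_d(\lambda I,a)\le\tfrac12F_d(0,2a)+\tfrac12F_d(2\lambda I,0).
\]
Letting $a\to\infty$ in the hyperplane yields $\lambda e_d\le2b$. So, with $K$ independent of $d$,
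\begin{equation}\label{dimfree}
D\rho(a'\bxi;\norm{\bxi}^2)\le K(d+\norm{a}^2)\quad\text{whenever }\textstyle\sum_ia_i=0 .
\end{equation}

\textit{Step c). An equation for the noise.} Enumerate the nonzero rationals as $a_1,a_2,\dots$, with $a_{2j}=-a_{2j-1}$. Choose $p_{2j}=p_{2j-1}>0$ with $\sum_jp_j(1+a_j^2)\le1$. In Lemma~\ref{tilt}, take $q_j(x)=a_jx$ and $n_j=\lfloor np_j\rfloor$. The coefficients of the linear form $X_n$ sum to zero and satisfy $d+\norm{a}^2\le n$. By \eqref{approx}, \eqref{lin} and \eqref{dimfree}, we can choose $\zeta_n=g_n(X_n)$ with
\[
\sum_jn_j\E\zeta_n\xi_{1j}^2\le Kn+1,\qquad |\E\zeta_n\xi_{1j}-2ba_j|\le1/n\quad\text{if }n_j\ge1 .
\]
The lemma applies and gives $\int\beta_j\,dm=2ba_j$ for all $j$. Since $b>0$, the measure $m$ charges $(0,\infty)$. Hence $\Lambda(s)\triangleq\log\E e^{s\xi}$ is finite on $\R$, and
\begin{equation}\label{conv}
\int\dot\Lambda(\theta a)\,m(d\theta)=2ba,\qquad\int\dot\Lambda(\theta)^2m(d\theta)<\infty .
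\end{equation}
The identity extends from rational to real $a$ because $\dot\Lambda$ is increasing.

\textit{Step d). Solving the equation.} For $s>0$, let $\psi(s)=\dot\Lambda(s)/s>0$, so that $\psi(s)=1+O(s)$ as $s\downarrow0$. Choose $\theta_0>0$ with $m[\theta_0,\infty)>0$. By \eqref{conv}, $m[\theta_0,\infty)\dot\Lambda(\theta_0a)\le2ba$ for $a>0$. Thus $\psi\le K$. Now \eqref{conv} reads $\int\theta\psi(\theta a)\,dm=2b$. Letting $a\downarrow0$, first by Fatou's lemma and then by dominated convergence, gives $\int\theta\,dm=2b$. Therefore,
\begin{equation}\label{zero}
\int\theta\,[\psi(\theta a)-1]\,m(d\theta)=0,\qquad a>0 .
\end{equation}
Choose $\theta_1$ with $K\int_{\theta>\theta_1}\theta\,dm\le b$. Then \eqref{conv} gives $\dot\Lambda(\theta_1a)\ge ba$ for $a>0$, and its second part implies $\int\theta^2dm<\infty$.

Since $|\psi(s)-1|\le K\min(s,1)$, the Mellin transform $\Psi(z)=\int_0^\infty s^{-z-1}[\psi(s)-1]\,ds$ converges absolutely and is analytic for $0<\mathrm{Re}\,z<1$. Multiply \eqref{zero} by $a^{-z-1}$ and integrate. Fubini's theorem yields
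\[
\Psi(z)\int\theta^{1+z}m(d\theta)=0,\qquad 0<z<1 .
\]
The integral is positive. Hence $\Psi\equiv0$, and $\psi\equiv1$ by uniqueness of the transform. The same argument applies to negative $a$. We conclude that $\Lambda(s)=s^2/2$.
\end{proof}

\subsection{Identification of the Risk Measure}
\begin{theorem}[\textbf{Solvable Risk Constraints}]\label{T2}
Let $\rho$ be continuous from above. Then $\rho$ is $\delta$-solvable for $\xi$ if and only if $\xi$ is Gaussian and there is a probability measure $m$ on $[0,1/(2\delta)]$ such that
\begin{equation}\label{mix}
\rho(\norm{y+w}^2)=\int\Ent_\theta(\norm{y+w}^2)\,m(d\theta)
\end{equation}
for all $y$ and all centered Gaussian $w$ with $\norm{W}<\delta$.
\end{theorem}
\begin{proof}
Sufficiency follows from Proposition~\ref{quad} and the Gaussian integral
\begin{equation}\label{gauss}
\Ent_\theta(\norm{y+w}^2)=y'(I-2\theta W)^{-1}y-\tfrac1{2\theta}\log\det(I-2\theta W).
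\end{equation}
For necessity, $\xi$ is Gaussian by Theorem~\ref{T1}. Consider \eqref{F} with $\xi_i=Z_i$ and $M=\mathrm{diag}(\lambda)$, where $0<\lambda_i<\delta$. It is even in each $a_i$, so it has the form
\[
F_d(\lambda,a)=r_d(\lambda)+\sum_ih_{d,i}(\lambda)a_i^2 .
\]

\textit{Step a). A small shift acts like a dilation.} For $s,y\ge0$, define $T_y(s)$ by $\PP(|y+Z|\le T_y(s))=\PP(|Z|\le s)$. Differentiation gives $\partial_yT_y=\tanh(yT_y)$, so $s\le T_y(s)\le se^{y^2/2}$. Moreover,
\[
0\le U_y\triangleq y^{-2}\big[T_y(|Z_1|)^2-Z_1^2\big]\to Z_1^2\quad\text{as }y\downarrow0 .
\]
Let $V=\sum_{i\ge2}(\lambda_iZ_i^2+a_iZ_i)$ and $X=V+\lambda_1Z_1^2$. The function $G(l)=\rho(V+lZ_1^2)$ is finite and convex for $l<\delta$. By law invariance,
\begin{equation}\label{shift}
\rho(X+\lambda_1y^2U_y)=\rho\big(V+\lambda_1(y+Z_1)^2\big)=G(\lambda_1)+\lambda_1y^2k(\lambda),
\end{equation}
where $k(\lambda)\triangleq1+4\lambda_1h_{d,1}(\lambda)$. The left side is at most $G(\lambda_1e^{y^2})$. Hence $k(\lambda)$ is at most the right derivative of $G$ at $\lambda_1$.

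Conversely, convexity and \eqref{shift} give $tk(\lambda)\ge\rho(X)-\rho(X-tU_y)$ for $t>0$. The variables $\sup_{0<y\le1/n}(X-tU_y)$ are bounded above by $X$ and decrease to $X-tZ_1^2$. Continuity from above yields $tk(\lambda)\ge G(\lambda_1)-G(\lambda_1-t)$. So $k(\lambda)$ is a subgradient of $G$ at $\lambda_1$.

\textit{Step b). Additivity.} It follows that $G(\lambda_1)-G(0)=\int_0^{\lambda_1}k(l,\lambda_2,\dots,\lambda_d)\,dl$, which does not depend on $a_2,\dots,a_d$. Comparing the coefficients of $a_i^2$, $i\ge2$, shows that they are unchanged when the first coordinate is deleted. By symmetry and induction, $h_{d,i}(\lambda)=h(\lambda_i)$ for the continuous function $h=h_{1,1}$, and
\begin{equation}\label{add}
F_d(\lambda,a)=\sum_i\big[r(\lambda_i)+h(\lambda_i)a_i^2\big],\qquad r(l)=\int_0^l\big(1+4sh(s)\big)\,ds .
\end{equation}

\textit{Step c). The mixture.} Let $l_1,l_2,\dots$ enumerate the rationals in $(0,\delta)$. In Lemma~\ref{tilt}, take $q_j(x)=l_jx^2+x$, with $n_j=n$ for $j\le n$ and $n_j=0$ otherwise. By \eqref{add}, for $n\ge j$, the derivative $D\rho(X_n;\xi_{1j}^2)$ is finite and independent of $n$, and $D\rho(X_n;\pm\xi_{1j})=\pm2h(l_j)$. By \eqref{approx}, the lemma applies and gives
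\[
2h(l_j)=\int\frac{\theta}{1-2\theta l_j}\,m(d\theta),\qquad 2\theta l_j<1\ \ m\text{-a.e.}
\]
Thus $m$ is supported on $[0,1/(2\delta)]$, and the formula extends to all $l\in(0,\delta)$ by continuity. Substituting in \eqref{add} gives $r(l)=-\int(2\theta)^{-1}\log(1-2\theta l)\,dm$, where the integrand is extended continuously to $\theta=0$. Diagonalizing $W$ and comparing with \eqref{gauss} proves \eqref{mix}.
\end{proof}

\begin{corollary}[\textbf{Coherence and Breakdown}]\label{C1}
A positively homogeneous $\rho$ is not $\delta$-solvable for any source or any $\delta$. If $\rho$ is continuous from above and $\delta$-solvable for some source, then $\rho(Z)>0$ and $\delta\le1/(4\rho(Z))$.
\end{corollary}
\begin{proof}
Homogeneity contradicts \eqref{lin} with $b>0$. For the second claim, letting $\lambda\to0$ in \eqref{add} gives $\rho(aZ)=\frac12a^2\int\theta\,dm\le a^2/(4\delta)$. This is positive for $a\ne0$, by (F3).
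\end{proof}

\begin{remark}[\textit{Nested criteria}]
In a nested formulation, as in \cite{sopasakis}, the last Bellman step for $A=B=Q=R=I$ minimizes $\norm{u}^2+\rho(\norm{x+u+w}^2)$. Suppose that this risk is finite and the minimizer is affine in $x$, for all $w\in\W(\xi)$ with $\norm{W}<\delta$. The last paragraph of the Appendix, with different constants, then shows that the risk is a quadratic. Hence the necessary conditions of Theorems~\ref{T1} and~\ref{T2} also apply to nested criteria.
\end{remark}

\section{Affine Optimality for the Total Cost}
Problem \eqref{P2} has no counterpart of Proposition~\ref{quad}, since the optimal gains may vary with $x_0$. Instead, we attach a small Gaussian control problem to the given system, to act as a probe. Affine optimality for the probe forces the worst-case density of the entire system to be exponential in the cost. This section uses the following condition, under which instances with small enough noise are well posed.

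\begin{assumption}[\textbf{Finite Risk}]\label{finite}
For some $\lambda>0$, both $\rho(\lambda\norm{\xi}^2)$ and $\rho(\lambda Z^2)$ are finite.
\end{assumption}

Fix a well-posed instance with $w\in\W^+(\xi)$, and let $\bw$ stack all its noise vectors. By convexity, $\rho(\eta\norm{\bw}^2)$ is finite for small $\eta>0$ and tends to zero with $\eta$. Let $\mathcal X$ be the space of random variables $V$ with $|V|\le K(1+\norm{\bw})$ for some $K$. Then $\rho$ is finite on $\mathcal X$. For a policy $u$ and $s\in(0,1)$, put $u^s=(1-s)u+su^\circ$ and $\bar s=s(1-1/\tau)$. For any integrable $V$, convexity gives
\begin{equation}\label{interp}
\rho(C(u^s)+V)\le(1-s)\rho(C(u))+\tfrac s\tau\,\rho(\tau C(u^\circ))+\bar s\,\rho(V/\bar s).
\end{equation}
We write $DC(u;d)$ for the term linear in $d$ in the expansion of $C(u+d)$.

\subsection{Worst-Case Densities}
\begin{lemma}[\textbf{Optimality Conditions}]\label{saddle}
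Let Assumption~\ref{finite} hold. Suppose that, in the above instance, $\norm{\bw}$ is unbounded, an affine policy $u$ is optimal for \eqref{P2}, and $C=C(u)$ has no atoms. Then there is a density $\zeta=g(C)$, with $g$ nondecreasing, such that
\begin{align}
&\E\,\zeta\,DC(u;d)=0&&\text{for every bounded policy }d,\label{foc}\\
&\E\zeta V\le\rho(C(\tilde u)+V)-\rho(C)&&\text{for every }V\in\mathcal X\text{ and every policy }\tilde u.\label{sub}
\end{align}
\end{lemma}
\begin{proof}
First, let $V_k\downarrow0$ in $\mathcal X$, and fix $\eta>0$. For large $k$, the variable $V_k$ is stochastically dominated by $\eta(1+\norm{\bw}^2)$. Indeed, the comparison of tails is trivial below $\eta$, and holds above some level $t_0$ because $V_k\le V_1\in\mathcal X$. In between, it holds once $\PP(V_k>\eta)\le\PP(\eta(1+\norm{\bw}^2)>t_0)$, and the right side is positive. Letting $\eta\downarrow0$ shows that $\rho(V_k)\to0$.

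The function $\Phi(V)=\inf_{\tilde u}\rho(C(\tilde u)+V)$ is finite, convex and nondecreasing on $\mathcal X$, and $\Phi(V+c)=\Phi(V)+c$. By the Hahn--Banach theorem, there is a linear functional $\ell\le\Phi-\Phi(0)$. It is positive and $\ell(1)=1$. If $V_k\downarrow0$, then \eqref{interp}, with $k\to\infty$ and then $s\downarrow0$, gives $\Phi(V_k)\to\Phi(0)$. Hence $\ell(V_k)\to0$. By the Daniell--Stone theorem, $\ell(V)=\E\zeta V$ for a density $\zeta$. This proves \eqref{sub}.

For bounded $d$, take $\tilde u=u+d$ and $V=C-C(u+d)$, which lies in $\mathcal X$ because $u$ is affine. Then $\E\zeta[C(u+d)-C]\ge0$, and scaling $d$ gives \eqref{foc}.

Finally, obtain $\tilde C$ from $C$ by rearranging it on $\{C\le k\}$ to be comonotone with $\zeta$ there. Then $\tilde C-C$ is bounded, and \eqref{sub} with $\tilde u=u$ gives $\E\zeta(\tilde C-C)\le0$. This is the case of equality in the Hardy--Littlewood rearrangement inequality. So $\zeta$ and $C$ are comonotone on $\{C\le k\}$, for every $k$. Since $C$ has no atoms, $\zeta$ is a nondecreasing function of $C$.
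\end{proof}

Given an instance and $\gamma>0$, define the \emph{probed instance} as follows. Its horizon is $N+1$, it has an extra scalar input $v_t$, and it has the extra states
\[
\bar x_{t+1}=x_t,\qquad p_{t+1}=\gamma\tilde Z_{t+1},\qquad \bar p_{t+1}=p_t+v_t+\gamma Z_{t+1},
\]
all starting at zero. The new noises are independent of the $w_t$. The state penalty is $\bar x_t'Q\bar x_t+\bar p_t^2$ and the input penalty is $u_t'Ru_t+v_t^2$. This is again a time-invariant instance with noise in $\W^+(\xi)$. It is best to set $u_N=0$, and the total cost is then
\[
\hat C(u,v)=C(u)+\sum_{t=0}^N\big[v_t^2+(p_t+v_t+\gamma Z_{t+1})^2\big].
\]
For $v=0$, the sum equals $\gamma^2S$, where $S$ is a fixed Gaussian quadratic form. By convexity, probing a well-posed instance keeps it well posed for small $\gamma$.

\begin{lemma}[\textbf{Gaussian Probe}]\label{probe}
Let Assumption~\ref{finite} hold, and suppose that a probed instance is well posed and has an affine optimal policy. Then it has one in which $u$ depends only on the original noise and $v_t=k_tp_t$. For this policy, the density of Lemma~\ref{saddle} is proportional to $e^{\theta\hat C}$ for some $\theta\ge0$. In particular,
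\begin{equation}\label{expfoc}
\E\,e^{\theta C(u)}DC(u;d)=0
\end{equation}
for every bounded policy $d$ of the original instance.
\end{lemma}
\begin{proof}
For each $t\le N$, changing the signs of $p_t$, $Z_{t+1}$ and $v_t$ is a symmetry of the problem. The objective is convex, so the average of an optimal policy over these symmetries is optimal. For an affine policy, averaging removes the probe noises from $u$. By causality, it leaves only a multiple of $p_t$ in $v_t$.

Write $k=k_N$ and $\hat C=X+k^2p_N^2+\bar p_{N+1}^2$. The variable $X$ is $\F_N$-measurable and independent of $(p_N,Z_{N+1})$. It contains $\gamma^2Z_1^2$ as an independent summand. Hence it has a Lebesgue density that is positive on $(x_*,\infty)$, where $x_*$ is its essential infimum. In particular, $\hat C$ has a Lebesgue density, and Lemma~\ref{saddle} applies.

Vary $v_N$ by a bounded function of $(X,p_N)$ in \eqref{foc}. For almost all $x>x_*$ and $p\in\R$, we obtain, with absolute convergence,
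\[
\E\big[g(x+k^2p^2+Y^2)(kp+Y)\big]=0,\qquad Y\sim\mathcal N\big((1+k)p,\gamma^2\big).
\]
Substitute $r=x+k^2p^2$. For almost every $r>x_*$, the identity holds for almost all $p$ near zero. Fix such an $r$. Since $g$ is nondecreasing and nonzero, $\E g(r+Y^2)>0$. If $k=-1$, the symmetry of $Y$ would give $p\,\E g(r+Y^2)=0$. So $k\ne-1$. Put $y=(1+k)p$, $\kappa=k/(1+k)$, and
\[
L(y)\triangleq\int g(r+s^2)\,e^{-s^2/(2\gamma^2)}e^{ys/\gamma^2}ds .
\]
This Laplace transform is finite and smooth near zero, and the identity reads $\kappa yL+\gamma^2\dot L=0$. Hence $L(y)=L(0)e^{-\kappa y^2/(2\gamma^2)}$. By uniqueness of Laplace transforms, $g(r+s^2)e^{-s^2/(2\gamma^2)}$ is proportional to a centered Gaussian density of variance $-\kappa\gamma^2>0$.

Thus $g(x)$ is proportional to $e^{\theta x}$ almost everywhere on $(r,\infty)$, with $\theta=(1+1/\kappa)/(2\gamma^2)$. Letting $r\downarrow x_*$ gives the form of $\zeta$, and monotonicity gives $\theta\ge0$. Since the probe cost is independent of the original noise, \eqref{foc} factorizes and yields \eqref{expfoc}.
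\end{proof}

\subsection{Recovery of the LEQG Controller}
\begin{theorem}[\textbf{Converse to LEQG}]\label{T3}
Let Assumption~\ref{finite} hold. Suppose that \eqref{P2} has an affine optimal policy in every well-posed instance with $w\in\W^+(\xi)$. Then:
\begin{enumerate}
\item The source $\xi$ is Gaussian.
\item In every such instance, an LEQG controller is optimal for \eqref{P2}. Its parameter $\theta$ may depend on the instance.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1), we may again assume that $\xi$ is scalar. Consider the instance
\[
z_{t+1}=\gamma\hat Z_{t+1},\qquad s_{t+1}=z_t+u_t+\gamma\xi_{t+1},\qquad C(u)=u_0^2+s_1^2+u_1^2+s_2^2,
\]
with $N=2$, $s_0=0$, and independent standard Gaussians $\hat Z_t$. Probe it with the same $\gamma$. Under zero input, the cost is at most $2z_0^2$ plus $\gamma^2$ times a fixed quadratic form in the unscaled noises. So, for small $\gamma$, the probed instance is well posed for all $z_0$, and Lemma~\ref{probe} provides a parameter $\theta$.

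We claim that $\theta>0$ for large $z_0$. If $\theta=0$, then $\zeta=1$, and \eqref{foc} gives $u_t=-z_t/2$ and $v_t=-p_t/2$. Thus
\[
\hat C=z_0^2/2+z_0\gamma\xi_1+\gamma^2S_0,
\]
where $S_0\ge0$ is a quadratic form in the unscaled noises, depending on neither $z_0$ nor $\gamma$. We fix $\gamma$ small enough that $\rho(\gamma^2S_0)<\infty$. Apply \eqref{sub} with the optimal policy and $V=-z_0\gamma\xi_1$. Together with monotonicity, this gives
\[
\rho(z_0\gamma\xi)\le\rho(\hat C)-z_0^2/2\le\rho(\gamma^2S_0).
\]
By (F3), this fails for large $z_0$, which proves the claim.

Fix such a $z_0$. Varying $u_1$ in \eqref{expfoc} shows that, almost surely,
\[
\E\big[e^{\theta(y+\gamma\xi_2)^2}(u_1+y+\gamma\xi_2)\,\big|\,\F_1\big]=0,\qquad y=z_1+u_1 .
\]
Fix a typical value of $\xi_1$. Then $u_1$ and $y$ are affine in $z_1$, and the identity holds for almost every $z_1\in\R$. If $y$ were constant, the identity would make $u_1=y-z_1$ constant too, which is impossible. So $y$ ranges over $\R$, and $u_1$ is affine in $y$. It follows that
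\[
H(y)\triangleq\E e^{\theta(y+\gamma\xi)^2}=e^{\theta y^2}\,\E\big[e^{\theta\gamma^2\xi^2}e^{2\theta\gamma y\xi}\big]
\]
is finite everywhere, and that $\dot H/H=-2\theta u_1$ is affine. The law of $\xi$ weighted by $e^{\theta\gamma^2\xi^2}$ therefore has a Gaussian Laplace transform. It is not a point mass, so it is proportional to a Gaussian density. Removing the weight shows that $\xi$ is Gaussian.

For part 2), all noise is now Gaussian. Fix a well-posed instance with optimal policy $u^*$. For small $\gamma$, let $u^\gamma$ and $\theta_\gamma$ be given by Lemma~\ref{probe}, and let $\zeta_\gamma$ be the density proportional to $e^{\theta_\gamma C(u^\gamma)}$. For every policy $u$, optimality in the probed instance gives $\rho(C(u^\gamma))\le\rho(C(u)+\gamma^2S)$. Take $u=(u^*)^s$ and use \eqref{interp}, with $\gamma\downarrow0$ and then $s\downarrow0$. This yields
\[
\limsup_{\gamma\downarrow0}\rho(C(u^\gamma))\le\rho(C(u^*)).
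\]
Since $\rho\ge\E$ and $R\succ0$, the affine policies $u^\gamma$ are bounded in $\LL_2$. Along a subsequence they converge to an affine policy $u$, which is optimal by lower semicontinuity.

Suppose first that $C(u)$ is constant. It is a sum of squares of affine functions of a Gaussian vector, so all $u_t$ and $Q^{1/2}x_t$ are deterministic. The noise then never reaches the cost, and $u$ is optimal for $\theta=0$.

Otherwise, write $\bw$ as an injective linear image of a standard Gaussian vector. Under $\zeta_\gamma\PP$, this vector is Gaussian with covariance at least $I$. By \eqref{sub},
\[
\E\zeta_\gamma\norm{\bw}\le\rho\big(C(u^\circ)+\gamma^2S+\norm{\bw}\big),
\]
which stays bounded as $\gamma\downarrow0$. So the means and covariances converge along a further subsequence, and so do the coefficients of the quadratic $\log\zeta_\gamma$. Since $C(u)$ is nonconstant, $\theta_\gamma$ tends to a finite $\theta\ge0$. The limit density $\zeta$ is proportional to $e^{\theta C(u)}$, and \eqref{expfoc} passes to the limit.

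By truncation, \eqref{expfoc} extends to directions that are square integrable under $\zeta\PP$. Hence $\E\zeta C(\tilde u)\ge\E\zeta C(u)$ for every policy $\tilde u$. If $\theta=0$, we are done. If $\theta>0$, Jensen's inequality gives
\[
\Ent_\theta(C(\tilde u))-\Ent_\theta(C(u))=\theta^{-1}\log\E\,\zeta e^{\theta[C(\tilde u)-C(u)]}\ge0 .
\]
Thus $u$ is an LEQG controller.
\end{proof}

Part 1) uses the hypothesis only for systems with six states, two inputs, horizon three and arbitrarily small noise. These systems also rule out many familiar criteria, even under Gaussian noise.

\begin{corollary}[\textbf{Finite Risk Measures}]\label{C2}
If $\rho$ is finite on all of $\LL_1$, as CVaR is, then there is a Gaussian instance with six states and horizon three in which no affine policy is optimal for \eqref{P2}.
\end{corollary}
\begin{proof}
Otherwise, the proof of part 1), with $\xi=Z$, produces a density proportional to $e^{\theta\hat C}$ with $\theta>0$, which is unbounded. But a finite, convex, lower semicontinuous $\rho$ is continuous on $\LL_1$, so \eqref{sub} forces this density to be bounded.
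\end{proof}

\section{Examples and Discussion}
Under \eqref{mix}, the Lagrangian of \eqref{P1} with multiplier $\mu\ge0$ is, up to a constant, an LQR cost with state penalty
\[
Q_\mu=Q+\mu\int Q(I-2\theta WQ)^{-1}m(d\theta)=(1+\mu)Q+2\mu\Big(\int\theta\,dm\Big)QWQ+O(\norm{W}^2).
\]
To first order in $W$, the inflation is thus along the matrix $QWQ$ found in \cite{source}. The predictive variance keeps this term and adds a correction for skewness.

Two examples show the role of the assumptions in Theorem~\ref{T1}. The functional $\E+\mathrm{Var}$ has every property that we require of $\rho$ except monotonicity, and by \cite{source} it gives a quadratic for all noise with four moments. The criterion $\sup_d\{\E X(w+d)-c\norm{d}^2\}$, with $c>1$, is monotone and convex in the cost function $X$, but it is not law invariant. On $\norm{y+w}^2$, it equals $c\norm{y}^2/(c-1)+\mathrm{tr}\,W$ for every noise law.

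The two formulations also admit different risk measures. The Entropic Value-at-Risk $\inf_{\theta>0}\{\Ent_\theta+c/\theta\}$, with $c>0$, is positively homogeneous, so Corollary~\ref{C1} excludes it from \eqref{P1}. In \eqref{P2}, the infima over $u$ and $\theta$ commute, and Gaussian instances reduce to LEQG with a parameter that depends on the instance \cite{pjd}. This dependence cannot be removed from Theorem~\ref{T3}.

\section{Conclusion and Future Work}
For law-invariant convex risk measures other than the expectation, we showed that affine optimality over the stated classes of systems forces Gaussian noise. Under stage risk constraints and continuity from above, the criterion acts as a mixture of exponential ones. For the total cost, under Assumption~\ref{finite} and with Gaussian channels allowed, LEQG controllers are optimal. An exact affine theory for non-Gaussian noise on these classes must therefore give up one of the axioms, as the predictive variance gives up monotonicity.

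These results concern classes of systems. They do not exclude an affine optimum in a particular instance, and they do not measure the loss from using an affine controller. It would be useful to bound that loss in terms of the distance of the noise from a Gaussian law. We also leave open whether Theorem~\ref{T1} holds in a fixed state dimension, and whether Theorem~\ref{T3} holds without the added Gaussian channels.

\section*{Appendix: Proof of Proposition~\ref{quad}}
\textit{Step a). Sufficiency.} Apply the hypothesis to $Q^{1/2}w$. The function $f$ is then a quadratic, and it is convex because $\rho$ is convex and monotone. The objective of \eqref{P1} is strongly convex on the Hilbert space of policies, and the feasible set is closed and convex. A feasible problem therefore has a unique solution $u$.

Let $\Pi$ be the orthogonal projection in $\LL_2$ onto the affine functions of $w_1,\dots,w_N$, applied coordinatewise. By independence, $\Pi u_t$ depends only on $w_1,\dots,w_t$. The projection commutes with the dynamics and preserves means. It does not increase the expectation of a positive semidefinite quadratic form. So $\Pi u$ is feasible and optimal, and $u=\Pi u$ is affine.

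\textit{Step b). Necessity.} Fix $w\in\W(\xi)$ with $\norm{W}<\delta$, and let $f(y)=\rho(\norm{y+w}^2)$. For an independent $\tilde w\in\W(\xi)$ of the same dimension, consider
\[
z_{t+1}=\tfrac12z_t+\tilde w_{t+1},\qquad s_{t+1}=z_t+u_t+w_{t+1},
\]
with state penalty $\norm{s_t}^2$, $R=I$ and $N=2$. This instance meets the noise bound for every $\tilde w$. Hence $f$ is finite and convex, and the proximal map
\[
T(z)\triangleq\arg\min_y\big\{\norm{y-z}^2+\norm{y}^2+f(y)\big\}
\]
is Lipschitz. The policy $u_t=T(z_t)-z_t$ is the unique minimizer of the sum of the objective and the constraint function in \eqref{P1}. The minimum is finite, by comparison with $y=0$. If $\epsilon$ is the risk of this policy, then the policy is the unique solution of \eqref{P1}, so it is affine. Conditioning on $\tilde w_1$ and using continuity, we find that $T$ agrees with an affine map on the support of $z_1$.

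This support can be made to contain any finite set $\{y_0,\dots,y_k\}$. Choose a nonzero scalar projection of $\xi$, with independent copies $\eta_j$ and distinct support points $e_0,e_1$. Put
\[
c_j=\frac{y_j-y_0}{e_1-e_0},\qquad \tilde w=\sum_{j=1}^kc_j\eta_j,\qquad \tfrac12z_0=y_0-e_0\sum_{j=1}^kc_j .
\]
So $T$ agrees with an affine map on every finite set, and is therefore affine.

Finally, $y=T(z)$ if and only if $2z-4y\in\partial f(y)$. Since $f$ has a subgradient at every point, $T$ is onto, and hence an affine bijection. It follows that $\partial f(y)=\{2T^{-1}(y)-4y\}$. The gradient of $f$ is affine, so $f$ is a quadratic.\hfill$\square$

\end{document}
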